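\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{frontmatter}

\title{Sharp Mean-Rate Limits of the Behavior-Induced Metric in Mirror-Prox Temporal-Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}\sloppy
Mirror-Prox temporal-difference methods treat off-policy linear prediction as a saddle-point problem whose auxiliary metric is a design choice. Chen et al.\ recently replaced the covariance metric of GTD2-MP by a behavior-induced metric, obtaining STHTD-MP, and found a larger spectral gap of the mean recursion on three benchmarks. This paper determines how much the mean recursion can gain or lose from this change. Consider a nonsingular problem with $d$ features, horizon $h=1/(1-\gamma)$, and importance ratios at most $\bar\rho$. We prove that the tuned spectral gap grows by a factor of at most $O(d^2h^2)$ and shrinks by a factor of at most $O(d^2\min\{h,\bar\rho\})$. For $d\ge2$, $\gamma\ge3/4$, and $\bar\rho\ge10^4d^4$, explicit problems with $3d+1$ states attain both orders. The problem with the largest loss satisfies the key-matrix condition that was proposed to explain the gain. For the number of iterations that halves the error at a standard step size, the same results hold without the factor $d^2$. If both methods tune two learning rates, the largest gain and the largest loss in the gap are both of order $d^2h$, for $d\ge4$, $\gamma\ge3/4$, and $\bar\rho\ge101$. Finally, with one learning rate, $\gamma\ge3/4$, and unrestricted importance ratios, every target-independent metric needs $\Omega(h^{2/3})$ times as many iterations as the better of the two methods on some problem. The behavior-induced metric formed with discount $1-(1-\gamma)^{2/3}$ matches this lower bound.
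\end{abstract}

\end{frontmatter}

\section{Introduction}

Temporal-difference (TD) learning with linear features can diverge when the data come from a policy other than the one being evaluated \cite{baird1995,tsitsiklis1997}. Gradient-TD methods avoid this with an auxiliary weight vector \cite{sutton2009}. Their saddle-point form can be run with one learning rate and combined with a Mirror-Prox step \cite{liu2015,nemirovski2004}. This form contains a positive definite metric on the auxiliary variable. Every metric gives the same solution, but different metrics give different convergence speeds.

GTD2-MP uses the feature covariance $C$. Building on hybrid TD \cite{hackman2012}, Chen et al.\ \cite{chen2026} proposed STHTD-MP, which uses the symmetrized Bellman matrix $H$ of the behavior policy. They compare the two methods by the spectral radius $q$ of the mean error recursion at the best step size on a grid. On their three nonsingular benchmarks, $H$ enlarges the gap $1-q$ by factors between about $3$ and $15$. They explain this by an improvement in the smallest eigenvalue and the condition number of a key matrix. Their comparison has to be computed problem by problem, and it gives no bound on the effect in either direction.

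This paper asks how large the effect can be, and whether another metric built from the behavior policy could keep the advantages of both $C$ and $H$. We study the mean recursion on finite nonsingular problems with $d$ features, horizon $h=1/(1-\gamma)$, and importance ratios at most $\bar\rho$. Table~\ref{tab:main} summarizes the answer to the first question.

\begin{table}[!t]
\centering
\caption{Largest speed-up and slow-down of the mean STHTD-MP recursion relative to GTD2-MP, up to absolute constants. Every entry is an upper bound under Assumption~\ref{ass:basic}. Every entry is attained when $d\ge4$, $\gamma\ge3/4$, and $\bar\rho\ge10^4d^4$. Theorem~\ref{thm:sharp} gives weaker conditions for the individual entries.}
\label{tab:main}
\begin{tabular}{lcc}
\toprule
Measure of speed & Speed-up & Slow-down\\
\midrule
Spectral gap, one tuned learning rate & $d^2h^2$ & $d^2\min\{h,\bar\rho\}$\\
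Halving time, standard step size & $h^2$ & $\min\{h,\bar\rho\}$\\
Spectral gap, two tuned learning rates & $d^2h$ & $d^2h$\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are as follows.

\begin{itemize}
\item We prove the six upper bounds in Table~\ref{tab:main} (Theorem~\ref{thm:upper}). They do not depend on the conditioning of the features or on the mixing time. In particular, on on-policy problems the halving time of STHTD-MP is at most an absolute constant times that of GTD2-MP.
\item We construct problems that attain all six bounds in the stated parameter ranges (Theorem~\ref{thm:sharp}). The largest one-rate slow-down occurs on a problem that satisfies the key-matrix condition of \cite{chen2026}. That condition therefore does not imply a speed-up.
\item We prove a lower bound for all metrics that are chosen without knowledge of the target policy (Theorem~\ref{thm:frontier}). With one learning rate, $\gamma\ge3/4$, and importance ratios of order $h^3$, a metric that is always within a factor $u$ of STHTD-MP and within a factor $v$ of GTD2-MP must have $uv^2=\Omega(h^2)$. Lowering the discount factor inside $H$ attains this trade-off for the halving time (Proposition~\ref{prop:interp}).
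\end{itemize}

The upper bounds come from one resolvent quantity that controls both the halving time and the spectral gap. The factor $d^2$ is attained by saddle-point operators whose eigenvalues all coincide. Rescaling the metric of such an operator by a fixed factor, even $1.05$, moves one eigenvalue outward by a factor of order $d$ and another inward by the same order.

\section{Background}

\subsection{Notation}

Fix a finite Markov decision process with discount factor $\gamma$, a target policy $\pi$, a behavior policy $\mu$, and features $\phi(s)\in\R^d$. Expectations refer to one transition $(s,a,s')$ of the stationary behavior chain. We write $\phi=\phi(s)$, $\phi'=\phi(s')$, $\rho=\pi(a|s)/\mu(a|s)$, and
\begin{equation}
A=\E[\rho\,\phi(\phi-\gamma\phi')^\top],\quad
C=\E[\phi\phi^\top],\quad
H=\sym\E[\phi(\phi-\gamma\phi')^\top].
\end{equation}
Rewards do not affect the error recursion and may be arbitrary.

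\begin{assumption}\label{ass:basic}
We have $0<\gamma<1$, the behavior chain is irreducible, $C$ and $A$ are nonsingular, and $\pi(a|s)\le\bar\rho\,\mu(a|s)$ for all $s$ and $a$.
\end{assumption}

This is the setting of \cite{chen2026}, with the importance-ratio bound $\bar\rho\ge1$ made explicit. Let $\mathcal P(d,\gamma,\bar\rho)$ be the class of such problems, and let $h=1/(1-\gamma)$. Stationarity and $\E[\rho\mid s]=1$ give
\begin{equation}
\begin{aligned}
A&=C/h+\gamma N, & N&=\E[\rho\,\phi(\phi-\phi')^\top],\\
H&=C/h+\gamma\mathcal E, & \mathcal E&=\tfrac12\E[(\phi-\phi')(\phi-\phi')^\top].
\end{aligned}
\label{eq:split}
\end{equation}
Norms are Euclidean or spectral. We write $\spr$ for the spectral radius, $\sigma_{\min}$ for the smallest singular value, and $\oplus$ for a block-diagonal sum. The relations $\lesssim$, $\gtrsim$, and $\asymp$ hide only absolute positive constants.

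\subsection{Mean recursion and measures of speed}

A metric is a symmetric matrix $M\succ0$. Its saddle-point operator, which acts on the primary and auxiliary weights $(\theta,y)$, and its key matrix are
\begin{equation}
K_M=K(A,M)=\begin{pmatrix}0&-A^\top\\A&M\end{pmatrix},
\qquad B_M=A^\top M^{-1}A.
\end{equation}
With learning rate $\alpha$, the error of the mean Mirror-Prox recursion satisfies
\begin{equation}
e_{t+1}=p(\alpha K_M)e_t,\qquad p(z)=1-z+z^2.
\end{equation}
GTD2-MP is the case $M=C$, and STHTD-MP is the case $M=H$. We use three measures of speed:
\begin{equation}
\begin{aligned}
g_M&=\sup_{\alpha>0}\bigl[1-\spr p(\alpha K_M)\bigr],
\qquad \hat g_M=\sup_{\tau>0}g_{\tau M},\\
T_M&=\min\bigl\{t\ge1:\|p(\alpha_MK_M)^t\|\le\tfrac12\bigr\},
\qquad \alpha_M=1/(2\|K_M\|).
\end{aligned}
\end{equation}
The \emph{tuned gap} $g_M$ is the criterion of \cite[Corollary~2]{chen2026}, optimized over all step sizes. The \emph{halving time} $T_M$ counts the iterations that halve every initial error at a standard Mirror-Prox step size. The quantity $\hat g_M$ is the tuned gap when $\theta$ and $y$ have separate learning rates $\alpha$ and $\alpha'$. Indeed, $\diag(\alpha I,\alpha'I)K_M$ is similar to $\sqrt{\alpha\alpha'}\,K_{\tau M}$ with $\tau=\sqrt{\alpha'/\alpha}$. None of the three measures changes when $K_M$ is multiplied by a positive scalar.

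The \emph{key-matrix condition} of \cite[Assumption~4]{chen2026} is
\begin{equation}
\lambda_{\min}(B_H)>\lambda_{\min}(B_C),\qquad \kappa(B_H)\le\kappa(B_C),
\label{eq:key}
\end{equation}
where $\kappa$ is the condition number.

We record some elementary facts. First,
\begin{equation}
\begin{gathered}
\max\{\|A\|,\|M\|\}\le\|K_M\|\le\|A\|+\|M\|,\\
\det(\lambda I-K_M)=\det(\lambda^2I-\lambda M+AA^\top).
\end{gathered}
\label{eq:basic}
\end{equation}
Second, $\re x^*K_Mx=y^*My\ge0$ for $x=(\theta,y)$. An eigenvector for an eigenvalue on the imaginary axis would have $y=0$ and then $A\theta=0$, so all eigenvalues have positive real part. Third, every eigenvalue $\lambda$ of $K_M$ satisfies
\begin{equation}
g_M\le\frac{2\re\lambda}{\spr K_M}+\frac{4(\im\lambda)^2}{(\spr K_M)^2}.
\label{eq:gap}
\end{equation}
To see this, note that $|p(z)|\ge1$ for $|z|\ge2$, so only steps $\alpha<2/\spr K_M$ matter. Then apply $1-|p(z)|\le1-\re p(z)\le\re z+(\im z)^2$ at $z=\alpha\lambda$.

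\section{Theoretical Analysis}

This section proves the upper bounds in Table~\ref{tab:main}.

\subsection{Constraints on the mean matrices}

The Markov decision process enters the upper bounds only through the following lemma. Its first inequality appears in the proof of \cite[Lemma~1]{chen2026}.

\begin{lemma}[Matrix constraints]\label{lem:constraints}
Under Assumption~\ref{ass:basic}, $C/h\preceq H\preceq2C$ and $B_C\preceq2\bar\rho H$.
\end{lemma}

\begin{proof}
Fix $\theta$, and put $v=\theta^\top\phi$ and $v'=\theta^\top\phi'$. Both have second moment $\theta^\top C\theta$. The first claim follows from $\theta^\top H\theta=\E v^2-\gamma\E vv'$ and Cauchy--Schwarz. Moreover,
\[
\E(v-\gamma v')^2=(1+\gamma^2)\E v^2-2\gamma\E vv'\le2\theta^\top H\theta.
\]
For every $y$, Cauchy--Schwarz now gives
\[
(y^\top A\theta)^2\le\E[\rho(y^\top\phi)^2]\;\E[\rho(v-\gamma v')^2]
\le y^\top Cy\cdot2\bar\rho\,\theta^\top H\theta.
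\]
Taking $y=C^{-1}A\theta$ proves the second claim.
\end{proof}

\subsection{A resolvent measure of speed}

The eigenvalues of $K_M$ can be very sensitive to $M$. We therefore compare metrics through
\begin{equation}
\psi_M=\min_{\omega\in\R}\bigl\{\alpha_M\,\sigma_{\min}(K_M-i\omega I)+\alpha_M^2\omega^2\bigr\}\in(0,\tfrac12].
\label{eq:psi}
\end{equation}
We use one external result, due to Davies and Simon \cite[Theorem~6.3]{davies2006}. If a complex $m\times m$ matrix $Y$ is invertible and $Y+Y^*\succeq0$, then $Y$ has an eigenvalue $\lambda$ with
\begin{equation}
|\lambda|\le\cot\Bigl(\frac{\pi}{4m}\Bigr)\,\sigma_{\min}(Y).
\label{eq:ds}
\end{equation}
For $m=2d$, the cotangent is at most $3d$.

\begin{lemma}[Halving time and tuned gap]\label{lem:psi}
For every nonsingular $A$ and every metric $M$,
\begin{equation}
T_M\asymp1/\psi_M,\qquad \psi_M\lesssim g_M\lesssim d^2\psi_M.
\end{equation}
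\end{lemma}

\begin{proof}
Put $X=\alpha_MK_M$, $R=p(X)$, and $\psi=\psi_M$. Then $\|X\|=1/2$ and $\psi=\min_\omega\{\sigma_{\min}(X-i\omega I)+\omega^2\}$. Let $\omega$ be a minimizer, and let $\sigma=\sigma_{\min}(X-i\omega I)$. Expansion gives $1-|p(z)|^2=|z|^2(1-|z|^2)+2|1-z|^2\re z$. Hence
\begin{equation}
\re z+|z|^2\le4(1-|p(z)|)\qquad\text{if }|z|\le\tfrac12\text{ and }\re z\ge0.
\label{eq:scalar}
\end{equation}

\emph{Step 1: the tuned gap.} Every eigenvalue $z$ of $X$ satisfies $\psi\le\re z+(\im z)^2$, as one sees by using the frequency $\im z$. By Eq.~\eqref{eq:scalar}, $g_M\ge1-\spr R\ge\psi/4$.

Equation~\eqref{eq:ds} with $Y=X^{-1}$ gives $\spr X\ge1/(6d)$. With $Y=X-i\omega I$, it gives an eigenvalue $z$ of $X$ such that $|z-i\omega|\le3d\sigma$. Equation~\eqref{eq:gap} then yields
\[
g_M\lesssim d^2\sigma+d^2\omega^2+d^4\sigma^2\le d^2\psi+(d^2\psi)^2.
\]
Since $g_M\le1$, we obtain $g_M\lesssim d^2\psi$.

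\emph{Step 2: the halving time and the resolvent of $R$.} For real $x$ and $\tilde x=x-Xx$,
\[
\|Rx\|^2=\|x\|^2-2\tilde x^\top X\tilde x-\|Xx\|^2+\|X^2x\|^2\le\|x\|^2.
\]
Thus $\|R\|\le1$. Let $\Gamma=\max_{|\zeta|=1}\|(\zeta I-R)^{-1}\|$. The Neumann series gives $1/2\le\Gamma\le\sum_{t\ge0}\|R^t\|\le2T_M$.

For the reverse bound we use a discrete form of the cut-off argument in \cite{wei2021}. Fix an integer $m\ge1$, and let $e_t=R^te_0$ and $f_t=\min\{t,m\}e_t$. Then $f_0=0$, and $f_{t+1}-Rf_t$ equals $e_{t+1}$ for $t<m$ and vanishes for $t\ge m$. Since $\|e_t\|$ is nonincreasing, Parseval's identity gives
\[
\frac{m^3}{3}\|e_m\|^2\le\sum_{t\ge0}\|f_t\|^2\le\Gamma^2\sum_{t=1}^m\|e_t\|^2\le\Gamma^2m\|e_0\|^2.
\]
Hence $\|R^m\|\le\sqrt3\,\Gamma/m$, and $T_M\asymp\Gamma$.

\emph{Step 3: $1/\Gamma\lesssim\psi$.} Since $\omega^2\le1/2$, we have $1-\omega^2\le|p(i\omega)|\le1$. Also,
\[
R-p(i\omega)I=(X+i\omega I-I)(X-i\omega I),
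\]
and the first factor has norm at most $3$. With $\zeta=p(i\omega)/|p(i\omega)|$, it follows that $1/\Gamma\le\sigma_{\min}(R-\zeta I)\le3\sigma+\omega^2\le3\psi$.

\emph{Step 4: $\psi\lesssim1/\Gamma$.} Choose $|\zeta|=1$ and a unit vector $x$ with $\|(R-\zeta I)x\|=1/\Gamma$. Factor $p(z)-\zeta=(z-z_+)(z-z_-)$, where $z_\pm=1/2\pm\xi$, $\xi^2=\zeta-3/4$, and $\re\xi\ge0$. Since $1/2\le|\xi|\le3/2$, we have $1/\sqrt2\le|z_+|\le2$. Therefore $\sigma_{\min}(X-z_+I)\ge1/5$, and $\|(X-z_-I)x\|\le5/\Gamma$.

Put $z=x^*Xx$. The components of $(X-z_-I)x$ along $x$ and orthogonal to $x$ give $|z-z_-|\le5/\Gamma$ and $\|(X-zI)x\|\le5/\Gamma$. Thus $1-|p(z)|\le|z-z_+|\,|z-z_-|\le25/(2\Gamma)$. Equation~\eqref{eq:scalar} applies to $z$, so
\[
\psi\le\|(X-zI)x\|+\re z+(\im z)^2\le55/\Gamma.\qedhere
\]
\end{proof}

The first half of the next proof is a resolvent form of the comparison principle for damped systems \cite{roschkowski2026,chill2019}. The second half accounts for the change in step size.

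\begin{lemma}[Change of metric]\label{lem:change}
Let $M$ and $M'$ be metrics with $M/a\preceq M'\preceq a'M$, where $a,a'\ge1$. Then $\psi_M\le4a'\max\{a,a'\}\,\psi_{M'}$.
\end{lemma}

\begin{proof}
Put $\beta=\max\{a,a'\}$ and fix $\omega\in\R$. Let $Z=K_M-i\omega I$, $Z'=K_{M'}-i\omega I$, $\ell=\|Z^{-1}\|$, $\ell'=\|Z'^{-1}\|$, and $E=(0\;\;I)$. Substituting $x=Z^{-1}f$ in $\re x^*Zx=\|M^{1/2}Ex\|^2$ shows that $\|M^{1/2}EZ^{-1}\|^2\le\ell$. The same argument for the adjoint of $Z'$ gives $\|Z'^{-1}E^\top M'^{1/2}\|^2\le\ell'$.

The singular values of $S=M'^{1/2}M^{-1/2}$ lie in $[\beta^{-1/2},\beta^{1/2}]$. A singular value decomposition shows that $\|S-S^{-\top}\|\le\beta^{1/2}-\beta^{-1/2}$. The resolvent identity reads
\[
Z'^{-1}=Z^{-1}-Z'^{-1}E^\top M'^{1/2}\,(S-S^{-\top})\,M^{1/2}EZ^{-1}.
\]
Hence $\ell'\le\ell+(\beta^{1/2}-\beta^{-1/2})\sqrt{\ell\ell'}$. Solving this quadratic inequality in $\sqrt{\ell'/\ell}$ gives $\ell'\le\beta\ell$, that is, $\sigma_{\min}(Z)\le\beta\sigma_{\min}(Z')$.

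By Eq.~\eqref{eq:basic}, $\|K_{M'}\|\le2a'\|K_M\|$, so $\alpha_M\le2a'\alpha_{M'}$. The two terms in Eq.~\eqref{eq:psi} for $M$ are therefore at most $2a'\beta$ and $4a'^2$ times the corresponding terms for $M'$.
\end{proof}

\begin{lemma}[Key-matrix bounds]\label{lem:key}
Let $m=\min\{\lambda_{\min}(M),\lambda_{\min}(B_M)\}$. Then
\begin{equation}
\alpha_Mm/16\le\psi_M\le\alpha_M\lambda_{\min}(B_M).
\end{equation}
\end{lemma}

\begin{proof}
The upper-left block of $K_M^{-1}$ is $A^{-1}MA^{-\top}=B_M^{-1}$. Hence $\sigma_{\min}(K_M)\le\lambda_{\min}(B_M)$, and the choice $\omega=0$ gives the upper bound.

For the lower bound, suppose that a unit vector $x=(\theta,y)$ and a real $\omega$ satisfy
\[
-A^\top y-i\omega\theta=f_1,\qquad A\theta+My-i\omega y=f_2,
\]
with $\epsilon=\|(f_1,f_2)\|\le m/16$. Then $y^*My=\re(\theta^*f_1+y^*f_2)\le\epsilon$. Thus $\|y\|^2\le\epsilon/m\le1/16$ and $\|\theta\|^2\ge15/16$. Also,
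\[
|\omega|\,(\|\theta\|^2-\|y\|^2)=|\im(\theta^*f_1-y^*f_2)|\le\epsilon,
\]
so $|\omega|\le m$. Multiplying the second equation by $M^{-1/2}$ now gives
\[
\sqrt m\,\|\theta\|\le\|M^{-1/2}A\theta\|
\le\frac{\epsilon}{\sqrt m}+\sqrt\epsilon+\frac{|\omega|\sqrt\epsilon}{m}\le\frac9{16}\sqrt m,
\]
a contradiction. Hence $\sigma_{\min}(K_M-i\omega I)\ge m/16$ for every $\omega$.
\end{proof}

\subsection{Mean-rate comparison of the two metrics}

\begin{theorem}[Limits on speed-up and slow-down]\label{thm:upper}
Let $r=\min\{h,\bar\rho\}$. Every problem in $\mathcal P(d,\gamma,\bar\rho)$ satisfies
\begin{equation}
\frac1{d^2r}\lesssim\frac{g_H}{g_C}\lesssim d^2h^2,\qquad
\frac1r\lesssim\frac{T_C}{T_H}\lesssim h^2,\qquad
\frac1{d^2h}\lesssim\frac{\hat g_H}{\hat g_C}\lesssim d^2h.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:constraints}, $H/2\preceq C\preceq hH$ and $C/h\preceq H\preceq2C$. Lemma~\ref{lem:change} gives $\psi_H\lesssim h^2\psi_C$ and $\psi_C\lesssim h\psi_H$.

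Lemma~\ref{lem:constraints} also gives $H\succeq B_C/(2\bar\rho)$, $B_H\succeq B_C/2$, and $\|K_H\|\le3\|K_C\|$. By Lemma~\ref{lem:key},
\[
\psi_H\ge\frac{\alpha_C\lambda_{\min}(B_C)}{96\bar\rho}\ge\frac{\psi_C}{96\bar\rho}.
\]
Thus $1/r\lesssim\psi_H/\psi_C\lesssim h^2$, and Lemma~\ref{lem:psi} gives the first two claims.

For the third claim, fix $\tau>0$ and let $(M,M')$ be $(\tau H,\tau C/h)$ or $(\tau C,\tau H/2)$. In both cases $M/(2h)\preceq M'\preceq M$. Lemmas~\ref{lem:psi} and~\ref{lem:change} give $g_M\lesssim d^2\psi_M\lesssim d^2h\,\psi_{M'}\lesssim d^2h\,g_{M'}$. Taking the supremum over $\tau$ completes the proof.
\end{proof}

\section{Extremal Prediction Problems}

We now show that Theorem~\ref{thm:upper} is sharp. We first reduce the construction of a prediction problem to the choice of three matrices, and then choose them. In this section $\gamma\ge3/4$, so $h\ge4$, and
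\begin{equation}
\tau_-=\frac{17}{16h},\qquad \tau_+=\frac1h+\frac1{32}\le\frac9{32}.
\end{equation}

\subsection{Realizing prescribed matrices}

The next lemma is a partial converse to Lemma~\ref{lem:constraints}. It reproduces the matrices exactly, which matters because our examples have sensitive spectra.

\begin{lemma}[Realization]\label{lem:realize}
Let $\gamma\ge3/4$. Let $A$ be a nonsingular $d\times d$ matrix, and let $C$ and $H$ be symmetric positive definite matrices with
\begin{equation}
\tau_-C\preceq H\preceq\tau_+C,\qquad 100(A^\top C^{-1}A+H)\preceq\bar\rho H.
\label{eq:realize}
\end{equation}
Then $(A,C,H)$ are the matrices of a problem in $\mathcal P(d,\gamma,\bar\rho)$ with $3d+1$ states. In this problem an action names the next state, and the behavior policy stays in every state with probability at least $1/2$.
\end{lemma}

\begin{proof}
Put $N=(A-C/h)/\gamma$ and $\mathcal E=(H-C/h)/\gamma$. By Eq.~\eqref{eq:split}, it suffices to realize $C$, $N$, and $\mathcal E$. Let $Q=N^\top C^{-1}N$ and $\eta=1/\bar\rho\le1/100$. The first condition in Eq.~\eqref{eq:realize} gives $H\preceq17\gamma\mathcal E$ and $\mathcal E\preceq C/16$. The second gives
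\[
\gamma^2Q\preceq2B_C+2C/h^2\preceq2(B_C+H)\preceq\tfrac{17}{50}\bar\rho\gamma\mathcal E.
\]
Since $\gamma\ge3/4$, this implies $2\eta Q\prec\mathcal E$.

Choose $x_1,\dots,x_d$ with $\sum_ix_ix_i^\top=C/2$, and put $\delta_i=2N^\top C^{-1}x_i$. Then $\sum_ix_i\delta_i^\top=N$ and $\sum_i\delta_i\delta_i^\top=2Q$. Define
\[
Y=\frac C2-2\eta\sum_i(x_i-\delta_i)(x_i-\delta_i)^\top,
\qquad F=\mathcal E-2\eta Q-\frac{\epsilon C}2,
\]
where $\epsilon\in(0,1/4]$ is small enough that $F\succ0$. We have
\[
Y\succeq C/2-2\eta C-8\eta Q\succeq C/2-C/50-C/4\succeq C/8,
\]
so $0\prec F\preceq Y/2$. Simultaneous diagonalization gives vectors $f_1,\dots,f_d$ and numbers $c_i\in(0,1/2]$ with $Y=\sum_if_if_i^\top$ and $F=\sum_ic_if_if_i^\top$.

Take a state $o$ and three states $s_i,s_i',s_i''$ for each $i\le d$, with the following weights and features.
\begin{center}
\begin{tabular}{lcccc}
\toprule
State & $s_i$ & $s_i'$ & $s_i''$ & $o$\\
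\midrule
Weight & $1$ & $2\eta$ & $1$ & $2d$\\
Feature & $x_i$ & $x_i-\delta_i$ & $f_i$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Give the edges $\{s_i,s_i'\}$, $\{s_i,o\}$, and $\{s_i'',o\}$ the conductances $\eta$, $\epsilon$, and $c_i$. The behavior policy crosses an edge with probability equal to its conductance divided by the weight of the current state. Otherwise it stays, which happens with probability at least $1/2$. This chain is irreducible and reversible, and its stationary distribution is proportional to the weights. The target policy moves from each $s_i$ to $s_i'$ and stays in all other states. Its importance ratios are at most $\max\{1/\eta,2\}=\bar\rho$.

Multiply all features by the square root of the total weight, so that expectations become weighted sums of the listed features. Then
\begin{align*}
\E[\phi\phi^\top]&=C/2+2\eta\textstyle\sum_i(x_i-\delta_i)(x_i-\delta_i)^\top+Y=C,\\
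\E[\rho\,\phi(\phi-\phi')^\top]&=\textstyle\sum_ix_i\delta_i^\top=N,\\
\tfrac12\E[(\phi-\phi')(\phi-\phi')^\top]&=2\eta Q+\epsilon C/2+F=\mathcal E.\qedhere
\end{align*}
\end{proof}

\subsection{A saddle-point operator with a single eigenvalue}

Call a number $\tau>0$ \emph{detuned} if $\tau\notin(0.98,1.02)$. For such $\tau$, $|\tau^2-1|\gtrsim(1+\tau)^2$.

\begin{lemma}[Coalescence and detuning]\label{lem:pair}
For every $n\ge1$, there are symmetric positive definite $n\times n$ matrices $G$ and $W$ with the following properties.
\begin{itemize}
\item[(i)] The only eigenvalue of $K(G,W)$ is $1+1/n$.
\item[(ii)] $\frac2nI\preceq W\preceq2nG^2$, $\lambda_{\min}(G)\le\frac2n$, and $GW^{-1}G\preceq\frac n2G^2\preceq n^4W$.
\item[(iii)] If $\tau$ is detuned, then $\spr K(G,\tau W)\gtrsim n(1+\tau)$, and $K(G,\tau W)$ has an eigenvalue $\lambda$ with
\begin{equation}
|\lambda|\lesssim\frac1{n(1+\tau)},\qquad \re\lambda\lesssim\frac{\tau}{n(1+\tau)^2}.
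\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
For $j=1,\dots,n$, put $\sigma_j=\tan\frac{(2j-1)\pi}{4n}$ and $w_j=\sqrt{(1+\sigma_j^2)/n}$. With $\Sigma=\diag(\sigma_1,\dots,\sigma_n)$, define
\begin{equation}
W=ww^\top+\frac2nI,\qquad G=\Bigl(\Sigma^2+\frac1nww^\top+\frac1{n^2}I\Bigr)^{1/2}.
\end{equation}

(i) Write $(1\pm\lambda)^{2n}=P_e(\lambda)\pm P_o(\lambda)$, with $P_e$ even and $P_o$ odd. The zeros of $P_e$ solve $((1+\lambda)/(1-\lambda))^{2n}=-1$. They are $\pm i\sigma_j$, so $P_e=\prod_j(\lambda^2+\sigma_j^2)$. Differentiation gives $(1-\lambda^2)P_e'=2n(P_o-\lambda P_e)$. The residue of $P_o/P_e$ at $\pm i\sigma_j$ is therefore $w_j^2/2$, and
\[
\frac{P_o(\lambda)}{P_e(\lambda)}=\sum_{j=1}^n\frac{\lambda w_j^2}{\lambda^2+\sigma_j^2}.
\]
By the matrix determinant lemma,
\begin{equation}
\det(\lambda^2I-\lambda ww^\top+\Sigma^2)=P_e(\lambda)-P_o(\lambda)=(\lambda-1)^{2n}.
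\label{eq:binomial}
\end{equation}
Replacing $\lambda$ by $\lambda-1/n$ turns the matrix on the left into $\lambda^2I-\lambda W+G^2$. Equation~\eqref{eq:basic} proves (i).

(ii) The first two inequalities follow from the definitions. Since $\sigma_1\le1/n$, the $(1,1)$ entry of $G^2$ is at most $4/n^2$, so $\lambda_{\min}(G)\le2/n$. The coefficient of $\lambda^{2n-1}$ in Eq.~\eqref{eq:binomial} gives $\|w\|^2=2n$. Hence $\|G\|^2\le\sigma_n^2+2+n^{-2}\le4n^2$, where we use $\sigma_n=1$ for $n=1$ and $\sigma_n\le4n/\pi$ for $n\ge2$. Together with $W\succeq\frac2nI$, this gives $GW^{-1}G\preceq\frac n2G^2\preceq2n^3I\preceq n^4W$.

(iii) Let $G_*,W_*\succ0$ be any $n\times n$ pair for which $K(G_*,W_*)$ has a single eigenvalue $\ell>0$. Put $J_\tau=K(G_*,\tau W_*)$ and $\Lambda=\spr J_\tau$. Block multiplication gives $\tr J_\tau=\tau\tr W_*$ and $\tr J_\tau^3=\tau^3\tr W_*^3-3\tau\tr(W_*G_*^2)$. At $\tau=1$ these traces equal $2n\ell$ and $2n\ell^3$. Therefore
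\[
\tr J_\tau=2n\ell\tau,\qquad \tr J_\tau^3=\tau(\tau^2-1)\tr W_*^3+2n\ell^3\tau.
\]
Every eigenvalue $\xi$ of $J_\tau$ has positive real part, so $|\re\xi^3|\le3|\xi|^2\re\xi$. Summing gives $|\tr J_\tau^3|\le6n\ell\tau\Lambda^2$. Also $\Lambda\ge\ell$, because $\det J_\tau=\det G_*^2=\ell^{2n}$. Combining these facts,
\begin{equation}
\Lambda^2\ge\frac{|\tau^2-1|\,\|W_*\|^3}{8n\ell}.
\label{eq:trace}
\end{equation}

For $(G_*,W_*)=(G,W)$, we have $\|W\|\ge2n$ and $\ell\le2$. This proves the bound on the spectral radius.

Next take $(G_*,W_*)=(G^{-1},G^{-1}WG^{-1})$. By Eq.~\eqref{eq:basic}, the eigenvalues of $J_\tau$ are then the reciprocals of those of $K(G,\tau W)$. In particular, this pair has the single eigenvalue $\ell=n/(n+1)$. By (ii), $\|W_*\|\ge\frac2n\|G^{-2}\|\ge n/2$. Equation~\eqref{eq:trace} gives an eigenvalue $\xi$ of $J_\tau$ with $|\xi|\gtrsim n(1+\tau)$. It satisfies $\re\xi\le\tr J_\tau\le2n\tau$. Thus $\lambda=1/\xi$, whose real part is $\re\xi/|\xi|^2$, has the required properties.
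\end{proof}

\subsection{Sharpness of the comparison}

\begin{theorem}[Attainment of the limits]\label{thm:sharp}
Let $\gamma\ge3/4$ and $r=\min\{h,\bar\rho\}$. The class $\mathcal P(d,\gamma,\bar\rho)$ contains the following problems, each with $3d+1$ states.
\begin{itemize}
\item[(a)] If $d\ge1$ and $\bar\rho\ge110(1+d^4/h)$, a problem with $g_H\gtrsim d^2h^2g_C$ and $T_C\gtrsim h^2T_H$.
\item[(b)] If $d\ge2$ and $\bar\rho\ge10^4d^4$, a problem that satisfies the key-matrix condition~\eqref{eq:key} and has $g_C\gtrsim d^2r\,g_H$ and $T_H\gtrsim r\,T_C$.
\item[(c)] If $d\ge4$ and $\bar\rho\ge101$, one problem with $\hat g_H\gtrsim d^2h\,\hat g_C$ and one with $\hat g_C\gtrsim d^2h\,\hat g_H$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:psi} gives $T_{M'}/T_M\gtrsim g_M/(d^2g_{M'})$ for any two metrics. The claims about halving times therefore follow from those about gaps. By Lemma~\ref{lem:realize}, it suffices to give matrices that satisfy Eq.~\eqref{eq:realize}. We also use the following observation. If $L\ge1$ and the spectrum of $K_M$ lies in the real interval $[1,2L]$, then the step $\alpha=1/(4L)$ and the identity $1-p(z)=z(1-z)$ give
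\begin{equation}
g_M\ge1/(8L).
\label{eq:real}
\end{equation}

(a) Take $G,W$ from Lemma~\ref{lem:pair} with $n=d$, and put
\[
A=G,\qquad H=W,\qquad C=W/\tau_-.
\]
Then $B_C\preceq\tau_-d^4H$, so Eq.~\eqref{eq:realize} holds. Equation~\eqref{eq:real} gives $g_H\ge1/8$. The number $1/\tau_-\asymp h$ is detuned. Hence $\spr K_C\gtrsim dh$, and $K_C$ has an eigenvalue of modulus $\lesssim1/(dh)$. Equation~\eqref{eq:gap} gives $g_C\lesssim1/(dh)^2$.

(b) Take pairs $(G,W)$ and $(G',W')$ from Lemma~\ref{lem:pair}, of sizes $n=\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. We first find a symmetric $\widetilde H$ such that
\begin{equation}
\tau_-W\preceq\widetilde H\preceq\tau_+W,\qquad GW^{-1}G\preceq\frac{\bar\rho}{200}\widetilde H,
\label{eq:block}
\end{equation}
and such that $K(G,\widetilde H)$ has an eigenvalue $\lambda$ with $\re\lambda\lesssim1/(dr)$.

If $h\le2000$, take $\widetilde H=\tau_+W$. Equation~\eqref{eq:block} follows from Lemma~\ref{lem:pair}(ii), because $\bar\rho\tau_+/200\ge d^4$. The eigenvalue comes from Lemma~\ref{lem:pair}(iii), because $\tau_+$ is detuned and $r\le2000$.

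If $h>2000$, let $u$ be a unit eigenvector for $\lambda_{\min}(G)$. Put $\Pi=uu^\top$ and
\[
\widehat W=\Pi W\Pi+(I-\Pi)W(I-\Pi),\qquad
\widetilde H=2\tau_-\widehat W+\frac{100n}{\bar\rho}G^2.
\]
Lemma~\ref{lem:pair}(ii) gives $u^\top Wu\le8/n$, and hence $\Pi W\Pi\preceq4W$. It follows that $(I-\Pi)W(I-\Pi)\preceq2W+2\Pi W\Pi\preceq10W$. Also $W\preceq2\widehat W$. Therefore
\[
\tau_-W\preceq\widetilde H\preceq\Bigl(28\tau_-+\frac{200n^4}{\bar\rho}\Bigr)W\preceq\frac W{32},
\qquad GW^{-1}G\preceq\frac n2G^2\preceq\frac{\bar\rho}{200}\widetilde H.
\]
This proves Eq.~\eqref{eq:block}. The vector $u$ is an eigenvector of both $G$ and $\widetilde H$, and its eigenvalue for $\widetilde H$ is
\[
m=u^\top\widetilde Hu\le\frac{16\tau_-}{n}+\frac{400}{n\bar\rho}\lesssim\frac1{dr}.
\]
By Eq.~\eqref{eq:basic}, the roots of $\lambda^2-m\lambda+\lambda_{\min}(G)^2$ are eigenvalues of $K(G,\widetilde H)$. One of them has real part at most $m/2$, as required.

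Now let $L\ge1$ and put
\[
A=G\oplus LG',\qquad C=W\oplus LW',\qquad H=\widetilde H\oplus L\tau_+W'.
\]
The second blocks satisfy the analogue of Eq.~\eqref{eq:block}, again because $\bar\rho\tau_+/200\ge d^4$. Since $\bar\rho\ge200$, Eq.~\eqref{eq:realize} follows. Equation~\eqref{eq:real} gives $g_C\ge1/(8L)$. The second block gives $\spr K_H\gtrsim Ld$, while the eigenvalue $\lambda$ of the first block does not depend on $L$. For all sufficiently large $L$, Eq.~\eqref{eq:gap} yields
\[
g_H\lesssim\frac1{Ld^2r}+\frac{|\lambda|^2}{L^2d^2}\lesssim\frac1{Ld^2r}\lesssim\frac{g_C}{d^2r}.
\]

It remains to check Eq.~\eqref{eq:key}. Since $H\preceq\tau_+C$, we have $\lambda_{\min}(B_H)\ge\lambda_{\min}(B_C)/\tau_+>\lambda_{\min}(B_C)$. For large $L$, the largest eigenvalues of both key matrices belong to the second block. Hence $\lambda_{\max}(B_H)=\lambda_{\max}(B_C)/\tau_+$, and $\kappa(B_H)\le\kappa(B_C)$.

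(c) Put $\chi=1.05$ and $k=\tau_+/\tau_-=(h+32)/34$. Then $k>\chi$ and $k\asymp h$. Take four pairs $(G_j,W_j)$ from Lemma~\ref{lem:pair} whose sizes are at least $\lfloor d/4\rfloor$ and sum to $d$. Define
\begin{align*}
A&=G_1\oplus G_2\oplus kG_3\oplus kG_4,\\
U&=W_1\oplus W_2\oplus kW_3\oplus kW_4,\\
V&=W_1\oplus\chi W_2\oplus(k^2/\chi)W_3\oplus k^2W_4.
\end{align*}
Then $U\preceq V\preceq kU$, and Eq.~\eqref{eq:real} gives $\hat g_U\ge1/(8k)$.

Fix any $\tau>0$. Since $\chi>1.02/0.98$, one of $\tau$ and $\chi\tau$ is detuned. One of the first two blocks therefore gives $K_{\tau V}$ an eigenvalue with $\re\lambda\lesssim\tau/d$ and $|\lambda|\lesssim1/d$. Likewise, one of $k\tau/\chi$ and $k\tau$ is detuned, so one of the last two blocks gives $\spr K_{\tau V}\gtrsim kd(1+k\tau)$. By Eq.~\eqref{eq:gap},
\[
g_{\tau V}\lesssim\frac{\tau}{kd^2(1+k\tau)}+\frac1{k^2d^4}\lesssim\frac1{k^2d^2}.
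\]
Thus $\hat g_U\gtrsim d^2h\,\hat g_V$.

Both $(C,H)=(V,\tau_+U)$ and $(C,H)=(U,\tau_-V)$ satisfy the first condition in Eq.~\eqref{eq:realize}. Since $\bar\rho\ge101$, the second condition holds after $A$ is multiplied by a small positive scalar. Multiplying $A$ or $M$ by a positive scalar does not change $\hat g_M$. These two choices give the two required problems.
\end{proof}

\begin{remark}
For horizons $h\ge d^4$, part (a) needs only $\bar\rho=220$. The factor $h^2$ alone occurs even on-policy. With one state and $\phi=1$, we have $A=H=1/h$ and $C=1$. Then $T_H$ is an absolute constant, while Lemmas~\ref{lem:psi} and~\ref{lem:key} give $T_C\gtrsim h^2$.
\end{remark}

\section{Target-Independent Metrics}

Each of $C$ and $H$ can be much slower than the other, so one may look for a third metric that competes with both. Call a metric \emph{target-independent} if it is determined by the transition kernel, the behavior policy, the features, and $\gamma$. The dependence may be arbitrary. This section concerns the recursion with one learning rate.

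For $1\le\nu\le h$, put $\gamma_\nu=1-\nu/h$ and
\begin{equation}
M_\nu=\sym\E[\phi(\phi-\gamma_\nu\phi')^\top]=\frac\nu hC+\gamma_\nu\mathcal E.
\end{equation}
Thus $M_1=H$ and $M_h=C$. In the sampled update of \cite{chen2026}, using $M_\nu$ amounts to replacing $\gamma$ by $\gamma_\nu$ in the two hybrid terms of the auxiliary update.

\begin{proposition}[Reduced-discount metrics]\label{prop:interp}
Under Assumption~\ref{ass:basic}, for every $1\le\nu\le h$,
\begin{equation}
T_{M_\nu}\lesssim\nu^2T_H,\qquad T_{M_\nu}\lesssim(h/\nu)\,T_C.
\end{equation}
In particular, the discount $\gamma_\nu=1-(1-\gamma)^{2/3}$ gives $T_{M_\nu}\lesssim h^{2/3}\min\{T_C,T_H\}$.
\end{proposition}

\begin{proof}
Since $\mathcal E\succeq0$ and $0\le\gamma_\nu\le\gamma$, Eq.~\eqref{eq:split} gives $(\nu/h)C\preceq M_\nu\preceq\nu H$. The matrix $M_\nu$ is a convex combination of $C$ and $H$, so Lemma~\ref{lem:constraints} gives $H/2\preceq M_\nu\preceq2C$. Apply Lemma~\ref{lem:change} with $M'=M_\nu$ and $M\in\{H,C\}$, and then Lemma~\ref{lem:psi}. The last claim is the case $\nu=h^{1/3}$.
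\end{proof}

No target-independent metric has a better trade-off over all problems.

\begin{theorem}[Lower bound for target-independent metrics]\label{thm:frontier}
Let $\gamma\ge3/4$. There is a seven-state process with one behavior policy, two features, and two target policies $\pi_1$ and $\pi_2$, each giving a problem in $\mathcal P(2,\gamma,200h^3)$, with the following property. For every metric $M$, with $\nu=\max\{1,h\|M\|\}$,
\begin{equation}
T_M\gtrsim\nu^2T_H\ \text{ under }\pi_1,
\qquad
T_M\gtrsim(h/\nu)\,T_C\ \text{ under }\pi_2.
\end{equation}
Consequently, if $T_M\le uT_H$ and $T_M\le vT_C$ under both targets, then $uv^2\gtrsim h^2$. Under at least one target, $T_M\gtrsim h^{2/3}\min\{T_C,T_H\}$. All of these statements also hold with each halving time replaced by the reciprocal of the tuned gap.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:realize} to $C=I$, $H=\tau_-I$, and $A=\diag(1,h)$. Here $B_C\preceq h^3H$, so $\bar\rho=200h^3$ is sufficient. Let $\pi_2$ be the resulting target policy. Let $\pi_1$ be the policy that always stays. Its importance ratios are at most $2$, and it has $A=I/h$.

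Under $\pi_1$, the matrix $hK_H=K(I,\frac{17}{16}I)$ does not depend on $h$, so $T_H\lesssim1$. Moreover, $\lambda_{\min}(B_M)=1/(h^2\|M\|)$ and $\alpha_M\le1/(2\|M\|)$. Lemmas~\ref{lem:psi} and~\ref{lem:key} give $T_M\gtrsim h^2\|M\|^2$. Since also $T_M\ge1$, we obtain $T_M\gtrsim\nu^2T_H$.

Under $\pi_2$, we have $\lambda_{\min}(C)=\lambda_{\min}(B_C)=1$ and $\|K_C\|\le h+1$. The same two lemmas give $T_C\lesssim h$. The matrix $K(A,0)$ has the eigenvalue $i$, so $\sigma_{\min}(K_M-iI)\le\|M\|$. Since $\alpha_M\le1/(2h)$, the choice $\omega=1$ in Eq.~\eqref{eq:psi} gives
\[
\psi_M\le\frac{\|M\|}{2h}+\frac1{4h^2}\le\frac\nu{h^2}.
\]
Hence $T_M\gtrsim h^2/\nu\gtrsim(h/\nu)T_C$.

The two consequences follow from $\nu^2(h/\nu)^2=h^2$ and $\max\{\nu^2,h/\nu\}\ge h^{2/3}$. Finally, $d=2$, so Lemma~\ref{lem:psi} gives $1/g_M\asymp T_M$ for every metric.
\end{proof}

\section{Related Work}

The saddle-point form of gradient TD and the GTD2-MP algorithm are due to Liu et al.\ \cite{liu2015}. Du et al.\ \cite{du2017} proved linear convergence of primal-dual gradient methods for the covariance metric. The use of the behavior-policy Bellman matrix in the auxiliary update goes back to hybrid TD \cite{hackman2012,white2016}. The decomposition of $H$ into a covariance and a Dirichlet form in Eq.~\eqref{eq:split} is known from analyses of on-policy TD \cite{ollivier2018,liu2021}. The closest work is that of Chen et al.\ \cite{chen2026}, from which we take STHTD-MP, the spectral criterion, and the key-matrix condition. We know of no earlier bound, in either direction, on the ratio of the two tuned gaps over a class of prediction problems.

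For the extragradient method on games, Azizian et al.\ \cite{azizian2020} give rates in terms of the Jacobian spectrum, together with global bounds. Wang and Chizat \cite{wang2023} expand the rate when the symmetric part of the Jacobian is small. These results concern the rate of one operator. Theorem~\ref{thm:upper} compares two operators whose symmetric parts may be large and need not commute, and it allows each operator its best step size.

By Eq.~\eqref{eq:basic}, the metric plays the role of the damping matrix of a linear oscillator, and several of our tools come from that literature. Roschkowski and Gernandt \cite{roschkowski2026} show in continuous time that dampings within a factor $\beta$ of each other dissipate energy within a factor $\beta$. Their transfer of exponential rates depends on the prefactor of the decay estimate, and step sizes do not arise there. Resolvent perturbation arguments like the one in Lemma~\ref{lem:change} appear in \cite{chill2019}, and decay bounds of the type in Lemma~\ref{lem:key} appear in \cite{veselic2003}. The quantity $\psi_M$ adapts the resolvent quantity of Wei \cite{wei2021} by adding a term for the dissipation of the extragradient step.

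The linear dependence on dimension in Eq.~\eqref{eq:ds} is sharp \cite{davies2006}. The extremal matrix of Davies and Simon has a single eigenvalue and a rank-one symmetric part, and $K(\Sigma,ww^\top)$ is a saddle-point version of it. Merging all eigenvalues is also a known idea in optimal damping \cite{freitas1999}, and the partial-fraction step is classical in network synthesis \cite{foster1924}. Lemma~\ref{lem:pair} adds a positive definite metric with polynomial conditioning and the detuning estimates. With Lemma~\ref{lem:realize}, these turn the matrix example into prediction problems that are extremal jointly in the dimension and the horizon.

\section{Discussion}

The results separate three effects. The first is scale. One factor $h$ of the largest speed-up disappears when both methods have a second learning rate, and the extreme cases then become symmetric in $C$ and $H$. The second is the size of the metric itself. The lower bound in Lemma~\ref{lem:key} contains $\lambda_{\min}(M)$, which the key-matrix condition does not mention. A small metric enlarges the key matrix but can leave an oscillation almost undamped. The inequality $B_C\preceq2\bar\rho H$ limits this effect when importance ratios are moderate. The third is non-normality. The factor $d^2$ appears in the tuned spectral gap and not in the halving time, so a comparison of spectral radii can misstate the ratio of halving times by that order.

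All statements concern the deterministic mean recursion with constant step sizes. They do not determine the sample complexity of the stochastic algorithms, and they exclude singular problems such as Baird's counterexample. The extremal problems are worst cases, and we have not optimized the constants.

Sharpness is proved only in the parameter ranges of Theorems~\ref{thm:sharp} and~\ref{thm:frontier}. We do not know the exact dependence of the one-rate gap ratio on $d$ when $\gamma$ and $\bar\rho$ are both fixed. We also do not know the best trade-off for target-independent metrics when $\bar\rho$ lies between a constant and $h^3$. For constant $\bar\rho$, Theorem~\ref{thm:upper} shows that $H$ is already within a constant factor of the better of the two halving times.

\section{Conclusion}

We bounded the effect of the behavior-induced metric on the mean Mirror-Prox TD recursion for all finite nonsingular prediction problems. The tuned gap can grow by at most $O(d^2h^2)$ and shrink by at most $O(d^2\min\{h,\bar\rho\})$. Both orders are attained for $d\ge2$, $\gamma\ge3/4$, and $\bar\rho\ge10^4d^4$, and the key-matrix condition does not prevent the largest loss. With one learning rate and unrestricted importance ratios, the best uniform guarantee that a target-independent metric can give against both halving times is of order $h^{2/3}$ for $\gamma\ge3/4$. Forming the behavior-induced metric with discount $1-(1-\gamma)^{2/3}$ achieves it.

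\end{document}
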